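# On the Minimax Risk of Energy-Based Models with Overparametrized Shallow Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-based models (EBMs) describe a distribution as the Gibbs measure of a learned energy. Suppose that the true energy is a sum of $J$ functions, each $\eta$-Lipschitz and depending on an unknown $k$-dimensional projection, and let $B=J\eta$. Domingo-Enrich, Bietti, Vanden-Eijnden and Bruna showed that maximum likelihood over infinitely wide shallow networks has Kullback–Leibler error $\tilde O(Bn^{-1/(k+3)})$ from $n$ samples, in every ambient dimension. In this work we find the best possible bound of this kind. Up to constants depending only on $k$, the dimension-free minimax risk is $B/\sqrt n$ for $k=1$, $B\sqrt{\log(1+\min\{J,nB^2\})/n}$ for $k=2$, and $(B^k/n)^{2/(k+2)}$ for $k\ge3$, whenever $nB^2\ge1$ and this quantity is at most one. A single convex penalized likelihood over shallow ReLU networks attains these rates without knowing $k$, $J$ or $\eta$, apart from a logarithmic factor when $k=2$ and $J$ is small.

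## 1 Introduction

Learning a high-dimensional distribution from samples requires structural assumptions. Energy-based models express them through an energy $f$, which defines a density proportional to $e^{-f}$. In many models, Markov random fields among them, the energy is a sum of potentials that each involve only a few directions of the input.

Domingo-Enrich et al. (2021) studied such energies, $g(x)=\sum_{j=1}^J\varphi_j(U_jx)$, with unknown $\eta$-Lipschitz potentials $\varphi_j$ and unknown projections $U_j$ onto $\mathbb R^k$. Their main guarantee (their Theorem 1 and Corollary 1) concerns maximum likelihood over a tuned ball of the variation-norm space $\mathcal F_1$ of shallow ReLU networks. For data in the unit ball and $B=J\eta$, it states that with probability $1-\delta$,

$$D_{\rm KL}(\nu\|\hat\nu)\le\tilde O\Big(\big(1+\sqrt{\log(1/\delta)}\big)\,B\,n^{-1/(k+3)}\Big).\tag{1}$$

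This bound depends on neither the ambient dimension nor the shape of the domain, and it is not exponential in $B$.

In this paper we determine how far (1) can be improved under the same assumption and with the same uniformity. Our contributions are the following.

- We give a convex penalty on shallow ReLU networks for which the factor $n^{-1/(k+3)}$ in (1) improves to $n^{-1/2}$ for $k=1$, $\sqrt{\log n/n}$ for $k=2$, and $n^{-2/(k+2)}$ for $k\ge3$. The estimator adapts to $k$, $J$ and $\eta$ (Theorem 1 and Corollary 1).
- We prove matching upper and lower bounds on the dimension-free minimax risk, jointly in $n$, $J$ and $\eta$, whenever this risk is below a constant (Theorem 2). No logarithmic gap remains. The order of the risk depends on $J$ and $\eta$ only through $B$, except for $k=2$, where the number of potentials has an unavoidable cost of order $\sqrt{\log J}$, up to $J=nB^2$.

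## 2 Related work

The bound (1) builds on Bach (2017), who showed that $\mathcal F_1$ adapts to low-dimensional structure in supervised learning. Yang and Zhou (2024) later obtained near-minimax regression rates for norm-constrained shallow networks in fixed dimension. Follain and Bach (2024) considered variation norms whose units are learned functions of one-dimensional projections. Our penalty belongs to the same family of atomic norms.

In density estimation, Barron and Sheu (1991) used the fact that the KL divergence is quadratic in the error of the log-density. When $d$, $J$ and $\eta$ are fixed, a sup-norm covering and the method of Yang and Barron (1999) already give the exponent $2/(k+2)$ for a mixture over a net. The entropy of such a covering grows with $d$, so this gives no bound of the form (1). Theorem 2 shows that for $k=1$ the dimension-free exponent is in fact different. For Lipschitz Markov random fields on a fixed graph with cliques of size at most $k$, Vandermeulen, Tai and Aragam (2024) proved the $L^1$ rate $\tilde O(n^{-1/(k+4)})$ for neural networks and $\tilde O(n^{-1/(k+2)})$ for a tournament estimator. Tian and Shen (2026) obtained near-minimax Hellinger rates for neural EBMs with Hölder energies, with exponents governed by $d$. We know of no earlier result giving the order of the risk uniformly in $d$, $J$ and $\eta$.

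The work closest to our complexity estimate is Boedihardjo (2024). He used majorizing measures to bound the empirical process indexed by Lipschitz functions of $k$-dimensional projections, with dimension-free orders $n^{-1/2}$, $n^{-1/2}\log n$ and $n^{-1/k}$ for $k=1$, $k=2$ and $k\ge3$. For $k\ne2$, our Lemma 3 is a band-limited version of his estimate. For $k=2$ we need to replace the logarithm by its square root. We do so by combining his idea with the Fourier approach to the matching theorem of Ajtai, Komlós and Tusnády (1984); see Talagrand (2014) and Bobkov and Ledoux (2021).

Finally, the passage from a deviation bound to an oracle inequality follows Dudík, Phillips and Schapire (2007). Our estimator for $k=2$ and small $J$ uses the aggregation-of-leaders scheme of Rakhlin, Sridharan and Tsybakov (2017), together with the progressive mixture rule (Yang, 2000; Catoni, 2004).

## 3 Setting

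This section fixes notation and introduces the energies and the penalty that we use.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B^d$ for the closed unit ball, $\sigma(t)=\max\{t,0\}$, and $\nu(f)=\int f\,d\nu$. The empirical measure of i.i.d. samples $x_1,\dots,x_n\sim\nu$ is $\nu_n$. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive constants depending only on $k$. A function on $\mathbb R^k$ is called periodic if it has period $2\pi$ in each variable. For such functions, $\|\cdot\|_2$ is the $L^2$ norm under the uniform probability measure on $[-\pi,\pi]^k$.

### 3.1 Generative energy-based models

Let $K\subseteq\mathbb B^d$ be compact and let $\tau$ be a probability measure on $K$. A bounded energy $f$ defines the Gibbs measure
$$d\nu_f=Z_f^{-1}e^{-f}d\tau,\qquad Z_f=\tau(e^{-f}).$$
Domingo-Enrich et al. take $\tau$ uniform and allow a ball of radius $R$. Dividing the data by $R$ reduces their setting to ours and preserves KL divergences. Our upper bounds hold for every $\tau$.

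The maximum likelihood estimator (MLE) over a class of energies minimizes $\nu_n(f)+\log Z_f$. When $D_{\rm KL}(\nu\|\tau)<\infty$, the population version of this objective satisfies

$$D_{\rm KL}(\nu\|\nu_f)=D_{\rm KL}(\nu\|\tau)+\nu(f)+\log Z_f.\tag{2}$$

### 3.2 Neural network energy classes

The space $\mathcal F_1$ consists of the functions $x\mapsto\int\sigma(\langle\theta,(x,1)\rangle)\,d\mu(\theta)$, where $\mu$ is a finite signed measure on $\mathbb S^d$. Its norm charges each neuron separately. Our penalty instead charges groups of neurons that share a subspace.

**Groups of neurons.** For integers $k\ge1$ and $L\ge0$, let $\mathcal T_{k,L}$ be the space of real trigonometric polynomials on $\mathbb R^k$ of degree at most $2^L$ in each variable. Its dimension is at most $3^k2^{kL}$. Define
$$\mathcal P_{k,L}=\{P\in\mathcal T_{k,L}:\ \operatorname{Lip}(P)\le1,\ \|P\|_\infty\le1\},$$
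$$\mathcal U_k=\{U\in\mathbb R^{k\times d}:\|U\|_{\rm op}\le1\},\qquad \mathcal A_{k,L}=\{P\circ U:\ P\in\mathcal P_{k,L},\ U\in\mathcal U_k\}.$$
Let $\mathcal F_*$ be the linear span of all the sets $\mathcal A_{k,L}$, viewed as functions on $K$.

We have $\mathcal F_*\subseteq\mathcal F_1$. Indeed, $P\circ U$ is a finite sum of functions $h(\langle u,x\rangle)$ with $h$ smooth and $|u|=1$, and on $[-1,1]$,
$$h(t)=h(-1)+h'(-1)\sigma(t+1)+\int_{-1}^1h''(b)\sigma(t-b)\,db.$$

**The penalty.** Fix $\delta\in(0,1)$ and set
$$w_1(L)=1,\qquad w_2(L)=\sqrt{L+1},\qquad w_k(L)=2^{L(k/2-1)}\quad(k\ge3).$$
Let $\omega_{k,L}=A_kw_k(L)+\sqrt{2\log(1/\delta)}$, where $A_k\ge1$ is a sufficiently large constant depending only on $k$. For $f\in\mathcal F_*$ define
$$\Omega(f)=\inf\Big\{\sum_i|a_i|\,\omega_{k_i,L_i}\ :\ f=\sum_ia_if_i,\ \ f_i\in\mathcal A_{k_i,L_i}\Big\},$$
where the sums are finite. This is a norm, and it dominates both $\|f\|_\infty$ and $\operatorname{Lip}(f)$ on $K$.

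Given a tolerance $\varepsilon>0$, our estimator is $\hat\nu=\nu_{\hat f}$, where $\hat f$ comes within $\varepsilon$ of the infimum in

$$\inf_{f\in\mathcal F_*}\ \nu_n(f)+\log Z_f+\frac{\Omega(f)}{\sqrt n}.\tag{3}$$

## 4 Statistical guarantees for shallow neural network EBMs

We first bound the error of (3), and then compare it with the best error that any estimator can have. The proofs are in Appendix A.

### 4.1 Guarantees for penalized maximum likelihood EBMs

Our first result splits the error into an approximation term and a statistical term.

**Theorem 1.** *Suppose that $D_{\rm KL}(\nu\|\tau)<\infty$. With probability at least $1-\delta$, the estimator (3) satisfies*
$$D_{\rm KL}(\nu\|\hat\nu)\le\inf_{f\in\mathcal F_*}\Big\{D_{\rm KL}(\nu\|\nu_f)+\frac{2\Omega(f)}{\sqrt n}\Big\}+\varepsilon.$$
*If $\nu=\nu_g$ for a bounded energy $g$, the term $D_{\rm KL}(\nu\|\nu_f)$ may be replaced by $\min\{\frac12\|f-g\|_\infty^2,\ 2\|f-g\|_\infty\}$.*

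We apply it under Assumption 1 of Domingo-Enrich et al. (2021).

**Assumption 1.** *The target is $\nu=\nu_g$ with $g(x)=\sum_{j=1}^J\varphi_j(U_jx)$. Each $U_j\in\mathbb R^{k\times d}$ has orthonormal rows, and each $\varphi_j:\mathbb B^k\to[-\eta,\eta]$ is $\eta$-Lipschitz.*

We denote this class of energies by $\mathcal G$, and we write $B=J\eta$ and $\Lambda=nB^2$.

**Corollary 1.** *Under Assumption 1, with probability at least $1-\delta$, the estimator (3) satisfies*
$$D_{\rm KL}(\nu\|\hat\nu)\le C\bar r_k+3B\sqrt{\frac{\log(1/\delta)}n}+\varepsilon,\qquad
\bar r_k=\begin{cases}B/\sqrt n,&k=1,\\ B\sqrt{\log(2+\Lambda)/n},&k=2,\\ (B^k/n)^{2/(k+2)},&k\ge3.\end{cases}$$
*The bound also holds with $\bar r_2$ replaced by $B\sqrt{\log(2n)/n}$, and with $\bar r_k$ replaced by $Bn^{-1/k}$ for $k\ge3$.*

The last statement shows that the corollary improves on (1) for every size of $B$. The tolerance $\varepsilon=1/n$ is negligible whenever $\Lambda\ge1$. For $k\ge3$ the exponent of $n$ more than doubles.

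Part of the gain is already available for the $\mathcal F_1$ ball of radius $\beta$. For fixed $B$ and $\delta$, the proof of (1) balances $\beta/\sqrt n$ against a uniform approximation error $\tilde O(\beta^{-2/(k+1)})$. Lemma 1 below squares this error, which gives $\tilde O(n^{-2/(k+5)})$. We obtain the rest of the gain by changing the penalty.

### 4.2 The dimension-free minimax risk

The best possible guarantee that ignores $d$ and $K$ is
$$\mathfrak M=\sup_{d\ge k}\ \sup_K\ \inf_{\hat\nu}\ \sup_{g\in\mathcal G}\ \mathbb E\,D_{\rm KL}(\nu_g\|\hat\nu).$$
Here $K$ ranges over compact subsets of $\mathbb B^d$ of positive volume, and $\tau$ is uniform on $K$. The infimum is over all estimators based on $n$ samples from $\nu_g$, which may use $K$, $k$, $J$ and $\eta$. Our main result is the following.

**Theorem 2.** *Let $n,k,J\ge1$ and $\eta>0$. If $\Lambda\le1$, then $\mathfrak M\asymp B^2$. If $\Lambda\ge1$, then*
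$$\min\{1,r_k\}\ \lesssim\ \mathfrak M\ \lesssim\ r_k,\qquad
r_k=\begin{cases}B/\sqrt n,&k=1,\\[2pt] B\sqrt{\log(1+\min\{J,\Lambda\})/n},&k=2,\\[2pt] (B^k/n)^{2/(k+2)},&k\ge3.\end{cases}$$
*For $k=1$ the lower bound holds without the minimum with $1$. For $k\ge3$ it holds on a box in every dimension $d\ge k$.*

In the range $\Lambda\ge1$, $r_k\le1$, the rate of Corollary 1 is therefore the minimax rate for all $k\ne2$. The same is true for $k=2$ when $J$ is at least a fixed positive power of $\Lambda$.

For $k\ge3$ and a small target risk $e$, the required sample size is of order $B^ke^{-(k+2)/2}$, whereas (1) asks for about $(B/e)^{k+3}$ samples. For $k=2$, many weak potentials are harder to learn than one potential of the same total strength.

**Proof sketch.** Smoothing the potentials at scale $2^{-L}$ costs $B^24^{-L}$ in KL divergence. The statistical error of the smoothed class is $Bw_k(L)/\sqrt n$ in every dimension (Lemma 3), and balancing the two terms gives $\bar r_k$. When $k=2$, all scales contribute equally to $w_2(L)^2$. Enumerating the coarse scales of the $J$ potentials leaves only about $\log J$ scales, which gives $r_2$.

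The main difficulty in the lower bound is to show that this logarithm is necessary. From the matching theorem and convex duality, we deduce that averages of $m^3$ planar Lipschitz potentials can take arbitrary values of size $\sqrt{\log m/m}$ on $m$ suitable points (Lemma 6). A single planar potential only achieves size $1/\sqrt m$. Many small copies of this configuration give a hard family of targets.

## 5 Algorithms

This section describes the estimators as optimization procedures. We make no claim about their running time.

### 5.1 The convex program

Problem (3) is convex, because $\log Z_f$ is convex in $f$ and $\Omega$ is a norm. Its value is almost surely finite. Indeed, $\operatorname{Lip}(f)\le\Omega(f)$ gives, for each sample,
$$f(x_i)+\log Z_f+\Omega(f)/\sqrt n\ \ge\ \log\tau\{x:|x-x_i|\le n^{-1/2}\},$$
and the samples lie in the support of $\tau$ almost surely. Hence $\varepsilon$-minimizers exist.

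### 5.2 A mixture estimator for few planar potentials

Let $k=2$, $\Lambda\ge1$ and $L=\lfloor\frac14\log_2\Lambda\rfloor$, and suppose that $J\le4^L$. Put $L_0=L-\lceil\log_4J\rceil\ge0$. Let $\mathcal N\subseteq\mathcal P_{2,L}$ be a smallest $2^{-L_0}$-net of $\mathcal P_{2,L}$ in sup norm. For $Q=(Q_1,\dots,Q_J)\in\mathcal N^J$, define
$$\mathcal H_Q=\Big\{\eta\sum_{j=1}^JP_j\circ U_j:\ P_j\in\mathcal P_{2,L},\ \|P_j-Q_j\|_\infty\le2^{-L_0},\ U_j\in\mathcal U_2\Big\}.$$
The projections are not discretized. The estimator is computed as follows.

1. For each $Q$, let $\mu_Q$ be the Gibbs measure of the MLE over $\mathcal H_Q$, computed from the first $\lceil n/2\rceil$ samples.
2. Put the uniform prior on $Q$. For $t=0,\dots,n'$, where $n'=\lfloor n/2\rfloor$, let $\bar\mu_t$ be the posterior mean of $\mu_Q$ given the first $t$ remaining samples.
3. Output $\hat\nu=\frac1{n'+1}\sum_{t=0}^{n'}\bar\mu_t$.

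## 6 Conclusions and discussion

We have determined, up to constants depending on $k$, the dimension-free sample complexity of learning a Gibbs measure with hidden low-dimensional Lipschitz potentials to small KL error. Shallow ReLU networks with one convex penalty achieve it adaptively, except for a logarithmic factor when $k=2$ and $J$ is small.

Several questions remain. For $k\ge2$ our bounds do not match when $r_k\gg1$. The lower bound for $k=1$ and the logarithmic factor for $k=2$ use dimensions that grow with the parameters, and the latter also uses a disconnected domain. Faster rates can hold on a fixed domain. We also do not know whether a convex estimator attains $r_2$ for every $J$, or what the corresponding rates are for Stein discrepancies.

## A Proofs of Section 4

Given points $x_1,\dots,x_n\in\mathbb B^d$ and a standard Gaussian vector $\xi\in\mathbb R^n$, write
$$X(f)=\frac1{\sqrt n}\sum_i\xi_if(x_i),\qquad \|f\|_n^2=\frac1n\sum_if(x_i)^2.$$
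For a class $\mathcal H$, let $G(\mathcal H)$ be the supremum of $\mathbb E\sup_{f\in\mathcal H}X(f)$ over all $n$ and all such points. Symmetrization and the comparison of Rademacher with Gaussian averages give

$$\mathbb E\sup_{f\in\mathcal H}(\nu-\nu_n)(f)\le\sqrt{2\pi/n}\;G(\mathcal H).\tag{4}$$

### A.1 Proof of Theorem 1

Lemma 3 below, with $L_0=0$, gives $G(\mathcal A_{k,L})\le Cw_k(L)$. The sets $\mathcal A_{1,L}$ increase with $L$, so their union $\mathcal A_{1,\infty}$ satisfies $G(\mathcal A_{1,\infty})\le C$ by monotone convergence.

Each of these classes $\mathcal H$ is symmetric and uniformly bounded by $1$. By (4) and McDiarmid's inequality, with probability at least $1-\delta'$,
$$\sqrt n\sup_{f\in\mathcal H}|(\nu-\nu_n)(f)|\le\sqrt{2\pi}\,G(\mathcal H)+\sqrt{2\log(1/\delta')}.$$
Take $\delta'=\delta/2$ for $\mathcal A_{1,\infty}$, and $\delta'=2^{-k-L-1}\delta$ for $\mathcal A_{k,L}$ with $k\ge2$. These numbers sum to $\delta$, and $\sqrt{k+L+1}\le Cw_k(L)$ for $k\ge2$. If the $A_k$ are large enough, the right-hand side is therefore at most $\omega_{k,L}$. By linearity, with probability at least $1-\delta$,
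$$|(\nu-\nu_n)(f)|\le\Omega(f)/\sqrt n\qquad\text{for all }f\in\mathcal F_*.$$

On this event, every $f\in\mathcal F_*$ satisfies
$$\begin{aligned}\nu(\hat f)+\log Z_{\hat f}&\le\nu_n(\hat f)+\log Z_{\hat f}+\Omega(\hat f)/\sqrt n\\&\le\nu_n(f)+\log Z_f+\Omega(f)/\sqrt n+\varepsilon\\&\le\nu(f)+\log Z_f+2\Omega(f)/\sqrt n+\varepsilon.\end{aligned}$$
The first claim follows from (2), and the second from Lemma 1. ∎

**Lemma 1.** *For bounded $f$ and $g$, $D_{\rm KL}(\nu_g\|\nu_f)\le\min\{\frac12\|f-g\|_\infty^2,\ 2\|f-g\|_\infty\}$.*

*Proof.* With $u=f-g$, the divergence equals $\nu_g(u)+\log\nu_g(e^{-u})$. Each term is at most $\|u\|_\infty$. By Hoeffding's lemma, their sum is also at most $(2\|u\|_\infty)^2/8$. ∎

**Lemma 2** (Jackson smoothing). *For $\ell\ge0$ there are linear maps $S_\ell$ from continuous periodic functions to $\mathcal T_{k,\ell}$ that increase neither the sup norm nor the Lipschitz constant, such that every 1-Lipschitz periodic $\varphi$ satisfies*
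$$\|S_\ell\varphi-\varphi\|_\infty\le C2^{-\ell},\qquad\sum_{\ell\ge0}4^\ell\|S_\ell\varphi-\varphi\|_2^2\le C.$$

*Proof.* Let $q=\lfloor2^{\ell-1}\rfloor+1$. Let $Y\in[-\pi,\pi]^k$ have independent coordinates with density proportional to $(\sin(qt/2)/\sin(t/2))^4$. This is an even trigonometric polynomial of degree $2q-2\le2^\ell$. The ratio of sines has modulus at most $\min\{q,\pi/|t|\}$, and it is at least $2q/\pi$ for $|t|\le1/q$. Hence $\mathbb E|Y|^2\le C4^{-\ell}$.

Set $S_\ell\varphi(y)=\mathbb E\varphi(y+Y)$. All claims except the last follow at once. The Fourier multiplier of $I-S_\ell$ at $\lambda\in\mathbb Z^k$ is $1-\mathbb E\cos\langle\lambda,Y\rangle$, which lies between $0$ and $C\min\{1,|\lambda|^24^{-\ell}\}$. Since
$$\sum_{\ell\ge0}4^\ell\min\{1,|\lambda|^416^{-\ell}\}\le C|\lambda|^2,$$
Parseval's identity bounds the sum in the statement by $C\|\nabla\varphi\|_2^2\le C$. ∎

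**Lemma 3** (Dimension-free complexity). *(i) If $Q:\mathbb R^k\to\mathbb R$ is 1-Lipschitz, then $G(\{Q\circ U:U\in\mathcal U_k\})\le k$.*

*(ii) Let $0\le L_0\le L$ be integers. Put $w=\sqrt{L-L_0+1}$ if $k=2$, and $w=w_k(L)$ otherwise. Then*
$$G\big(\{P\circ U:\ P\in\mathcal P_{k,L},\ \|P\|_\infty\le2^{-L_0},\ U\in\mathcal U_k\}\big)\le Cw.$$

*Proof.* Fix $x_1,\dots,x_n\in\mathbb B^d$.

*Step 1: nets of projections.* Let $\zeta_i$ be independent standard Gaussian vectors in $\mathbb R^k$. The Gaussian process $\Gamma_U=n^{-1/2}\sum_i\langle\zeta_i,Ux_i\rangle$ has canonical pseudometric $\rho$ given by $\rho(U,V)^2=\frac1n\sum_i|(U-V)x_i|^2$. Since $\|U\|_F\le\sqrt k$,
$$\mathbb E\sup_{U\in\mathcal U_k}\Gamma_U\le\sqrt k\;\mathbb E\Big\|n^{-1/2}\sum_i\zeta_ix_i^\top\Big\|_F\le k.$$
As $\|Q\circ U-Q\circ V\|_n\le\rho(U,V)$, the Sudakov–Fernique inequality gives (i).

We use the majorizing measure theorem (Talagrand, 2014, Chapter 2). For a centered Gaussian process $(\Gamma_t)_{t\in T}$ with canonical pseudometric $\rho$, it provides sets $T_j\subseteq T$ with $|T_0|=1$ and $|T_j|\le2^{2^j}$ such that $\sup_t\sum_{j\ge0}2^{j/2}\rho(t,T_j)$ is at most a universal constant times $\mathbb E\sup_t\Gamma_t$. Apply it with $T=\mathcal U_k$.

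For $k=2$ we delay these nets by $p=\lceil\log_2w\rceil$ levels. For other $k$ put $p=0$. Let $\mathcal V_\ell=T_{k\max\{\ell-p,0\}}$, and let $U_\ell$ be a point of $\mathcal V_\ell$ nearest to $U$. Splitting the sum at $\ell=p$ gives, for every $U\in\mathcal U_k$,

$$\log|\mathcal V_\ell|\le2^{k(\ell-p)},\qquad\sum_{\ell\ge0}2^{k\ell/2}\rho(U,U_\ell)\le C2^{kp/2}\le Cw.\tag{5}$$

*Step 2: decomposition.* For $P$ as in (ii), set $P_{L_0-1}=0$, $P_\ell=S_\ell P$ for $L_0\le\ell<L$, and $P_\ell=P$ for $\ell\ge L$. For $\ell\ge L_0$, the function $P_\ell$ is 1-Lipschitz and belongs to $\mathcal T_{k,\ell}$. Let $\Delta_\ell=P_\ell-P_{\ell-1}$. Lemma 2 and the bound $\|P\|_\infty\le2^{-L_0}$ give a constant $C_0=C_0(k)$ with

$$\|\Delta_\ell\|_\infty\le C_02^{-\ell},\qquad\sum_{\ell=L_0}^L4^\ell\|\Delta_\ell\|_2^2\le C_0.\tag{6}$$

Since $\rho(U,U_\ell)\to0$, telescoping gives

$$X(P\circ U)=\sum_{\ell=L_0}^LX(\Delta_\ell\circ U_\ell)+\sum_{\ell\ge L_0}X(P_\ell\circ U_{\ell+1}-P_\ell\circ U_\ell).\tag{7}$$

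*Step 3: a bound on subspaces.* For $V\in\mathcal V_\ell$ and $V'\in\mathcal V_{\ell+1}$, consider the functions $Q\circ V+Q'\circ V'$ with $Q,Q'\in\mathcal T_{k,\ell}$. Their values at the points $x_i$ form a subspace of $\mathbb R^n$ of dimension at most $C2^{k\ell}$. Let $\Pi_{\ell,V,V'}$ be its orthogonal projector, and put
$$W=\sup_{\ell,V,V'}2^{-k\ell/2}|\Pi_{\ell,V,V'}\xi|.$$
A projector of rank $D$ satisfies $\mathbb P(|\Pi\xi|>\sqrt D+t)\le e^{-t^2/2}$. There are at most $\exp(C2^{k\ell})$ pairs $(V,V')$ at level $\ell$. For a large enough $C_1=C_1(k)$ and all $t\ge0$, a union bound gives
$$\mathbb P(W>C_1+t)\le\sum_{\ell\ge0}\exp\big(-2^{k\ell}(1+t^2/2)\big).$$
Hence $\mathbb EW\le C$.

Every function $f$ in one of the spaces at level $\ell$ satisfies $X(f)\le W2^{k\ell/2}\|f\|_n$. By (5), the second sum in (7) is thus at most
$$W\sum_\ell2^{k\ell/2}\rho(U_\ell,U_{\ell+1})\le CwW.$$
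If $k\ne2$, then by (6) the first sum is at most $C_0W\sum_{\ell=0}^L2^{\ell(k/2-1)}\le CwW$. This proves (ii) for $k\ne2$.

*Step 4: the first sum for $k=2$.* For $V\in\mathcal V_\ell$, define
$$Y_{\ell,V}=\sup\big\{X(Q\circ V)-w4^\ell\|Q\|_2^2:\ Q\in\mathcal T_{2,\ell},\ \|Q\|_\infty\le C_02^{-\ell}\big\}.$$
Let $(e_\lambda)$ be the real orthonormal Fourier basis of $\mathcal T_{2,\ell}$. Pointwise, $\sum_\lambda e_\lambda^2=\dim\mathcal T_{2,\ell}\le9\cdot4^\ell$. Dropping the sup-norm constraint and maximizing the quadratic gives
$$\mathbb EY_{\ell,V}\le\frac{\sum_\lambda\mathbb EX(e_\lambda\circ V)^2}{4w4^\ell}\le\frac9{4w}.$$
The sup-norm constraint makes $Y_{\ell,V}$ a $C_02^{-\ell}$-Lipschitz function of $\xi$. Gaussian concentration and (5) yield
$$\mathbb E\max_{V\in\mathcal V_\ell}Y_{\ell,V}\le\frac9{4w}+C_02^{-\ell}\sqrt{2\log|\mathcal V_\ell|}\le\frac9{4w}+C2^{-p}\le\frac Cw.$$
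By (6), the first sum in (7) is at most $C_0w+\sum_{\ell=L_0}^L\max_VY_{\ell,V}$, for all $P$ and $U$. The last sum has $w^2$ terms, so this bound has expectation at most $Cw$. ∎

### A.2 Proof of Corollary 1

We first approximate the target. Extend $\varphi_j/\eta$ to $\mathbb R^k$ by composing it with the projection onto $\mathbb B^k$. Then truncate its value at $y$ to the interval $[-\sigma(2-|y|),\sigma(2-|y|)]$. The result is 1-Lipschitz, bounded by $1$, equal to $\varphi_j/\eta$ on $\mathbb B^k$, and zero for $|y|\ge2$. Since $2<\pi$, its periodization $\tilde\varphi_j$ keeps the first three properties.

By Lemma 2, $S_L\tilde\varphi_j\in\mathcal P_{k,L}$ for every $L\ge0$, and

$$g_L:=\eta\sum_{j=1}^J(S_L\tilde\varphi_j)\circ U_j\quad\text{satisfies}\quad\|g-g_L\|_\infty\le CB2^{-L},\quad\Omega(g_L)\le B\omega_{k,L}.\tag{8}$$

On the event of Theorem 1, we therefore have, for all $L$,
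$$D_{\rm KL}(\nu\|\hat\nu)\le C\min\{B^24^{-L},B2^{-L}\}+\frac{CBw_k(L)}{\sqrt n}+3B\sqrt{\frac{\log(1/\delta)}n}+\varepsilon.$$

If $\Lambda\ge1$, choose

$$L=\Big\lfloor\frac{\log_2\Lambda}{\max\{k,2\}+2}\Big\rfloor.\tag{9}$$

For $k\le2$ this gives $B^24^{-L}\asymp B/\sqrt n$ and $L+1\lesssim\log(2+\Lambda)$. For $k\ge3$, both $B^24^{-L}$ and $Bw_k(L)/\sqrt n$ are of order $B^2\Lambda^{-2/(k+2)}=\bar r_k$.

If $\Lambda<1$, use $f=0$ in Theorem 1. Its approximation error is at most $B^2/2\lesssim\bar r_k$.

The last statement of the corollary follows by taking $L=\lfloor k^{-1}\log_2n\rfloor$ and using the term $B2^{-L}$. ∎

### A.3 Proof of Theorem 2: upper bounds

If $\Lambda\le1$, the estimator $\hat\nu=\tau$ has risk at most $B^2/2$ by Lemma 1. Suppose that $\Lambda\ge1$, and take $L$ as in (9). By (8) and Lemma 1,
$$D_{\rm KL}(\nu\|\nu_{g_L})\le CB^24^{-L}\lesssim r_k.$$

Let $\hat f$ be the MLE over a class $\mathcal H$ that is compact in sup norm, and fix $f\in\mathcal H$. By (2),
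$$D_{\rm KL}(\nu\|\nu_{\hat f})-D_{\rm KL}(\nu\|\nu_f)\le(\nu-\nu_n)(\hat f)-(\nu-\nu_n)(f).$$
The last term has mean zero, so (4) gives

$$\mathbb E\,D_{\rm KL}(\nu\|\nu_{\hat f})\le D_{\rm KL}(\nu\|\nu_f)+\sqrt{2\pi/n}\;G(\mathcal H).\tag{10}$$

Take $\mathcal H=\{\eta\sum_{j\le J}f_j:f_j\in\mathcal A_{k,L}\}$ and $f=g_L$. Lemma 3 gives $G(\mathcal H)\le CBw_k(L)$, which proves the upper bound for $k\ne2$. It also proves it for $k=2$ and $J>4^L$, since then $4^L\le\min\{J,\Lambda\}$.

It remains to treat $k=2$ and $J\le4^L$, in which case $\min\{J,\Lambda\}=J$. We use the estimator of Section 5.2.

In the definition of $\mathcal H_Q$, write $P_j=Q_j+2R_j$. Then $R_j\in\mathcal P_{2,L}$ and $\|R_j\|_\infty\le2^{-L_0}$. The two parts of Lemma 3 give
$$G(\mathcal H_Q)\le CB\sqrt{L-L_0+1}\lesssim B\sqrt{\log(1+J)}.$$
There is a $Q^*$, determined by $g$, with $g_L\in\mathcal H_{Q^*}$. Applying (10) to the first $\lceil n/2\rceil$ samples gives $\mathbb E\,D_{\rm KL}(\nu\|\mu_{Q^*})\lesssim r_2$.

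Condition on those samples. Let $y_1,\dots,y_{n'}$ be the remaining ones, and let $y_{n'+1}$ be an independent copy. Identifying measures with their densities, we have
$$\prod_{t=0}^{n'}\bar\mu_t(y_{t+1})=\frac1{|\mathcal N|^J}\sum_Q\prod_{t=1}^{n'+1}\mu_Q(y_t)\ge\frac1{|\mathcal N|^J}\prod_{t=1}^{n'+1}\mu_{Q^*}(y_t).$$
Taking logarithms and expectations, and using the convexity of the KL divergence, we obtain
$$\mathbb E\,D_{\rm KL}(\nu\|\hat\nu)\le\mathbb E\,D_{\rm KL}(\nu\|\mu_{Q^*})+\frac{J\log|\mathcal N|}{n'+1}.$$

For $0<u\le1$, any $u$-separated set in sup norm of 1-Lipschitz functions from $[-\pi,\pi]^2$ to $[-1,1]$ has at most $\exp(Cu^{-2})$ elements (Kolmogorov and Tikhomirov, 1959). Hence
$$J\log|\mathcal N|\le CJ4^{L_0}\le C4^L\le CB\sqrt n.$$
Since $n'+1\ge n/2$, the mixture adds at most $CB/\sqrt n\lesssim r_2$ to the risk. ∎

### A.4 Proof of Theorem 2: lower bounds

We need two lemmas. The first is a form of Assouad's argument (see Tsybakov, 2009).

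**Lemma 4.** *Let $E_1,\dots,E_N$ partition $K$, with $\tau(E_i)=1/N$. Let $b:K\to[-1,1]$ have a symmetric law under $\tau(\cdot\,|E_i)$ that does not depend on $i$, and put $v=\tau(|b|)$. Let $0<a\le\frac12\min\{1,\sqrt{N/n}\}$. For $s\in\{\pm1\}^N$, let $g_s=as_ib$ on $E_i$. Then every estimator satisfies*
$$2^{-N}\sum_s\mathbb E_s\,D_{\rm KL}(\nu_{g_s}\|\hat\nu)\ge a^2v^2/32.$$

*Proof.* Write $\nu_s=\nu_{g_s}$. By symmetry, all the partition functions equal $Z=\tau(\cosh(ab))\le2$. Suppose that $s$ and $s'$ differ only in coordinate $i$. Using $t\sinh t\le t^2\cosh t$ and $|\sinh t|\ge|t|$, we get
$$D_{\rm KL}(\nu_s\|\nu_{s'})=\frac{2\tau(ab\sinh(ab))}{NZ}\le\frac{2a^2}N,\qquad|\nu_s-\nu_{s'}|(E_i)=\frac{2\tau(|\sinh(ab)|)}{NZ}\ge\frac{av}N.$$
The divergence between the two laws of the full sample is thus at most $1/2$. By Pinsker's inequality, their minimum has mass at least $1/2$. Integrating the triangle inequality against this minimum gives
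$$\mathbb E_s|\hat\nu-\nu_s|(E_i)+\mathbb E_{s'}|\hat\nu-\nu_{s'}|(E_i)\ge\frac{av}{2N}.$$
Summing over $i$, we find that the average over $s$ of $\mathbb E_s|\hat\nu-\nu_s|(K)$ is at least $av/4$. The claim follows from $D_{\rm KL}(\nu_s\|\hat\nu)\ge\frac12\big(|\hat\nu-\nu_s|(K)\big)^2$ and Jensen's inequality. ∎

For the second lemma, let $\Psi$ be the set of 1-Lipschitz functions from $[0,1]^2$ to $[-1,1]$.

**Lemma 5** (Interpolation by averages of planar potentials). *There are universal constants $c_0>0$ and $m_0\ge3$ with the following property. Let $m\ge m_0$, $H=m^3$ and $\gamma=c_0\sqrt{\log m/m}$. There are distinct points $z_{ij}\in[0,1]^2$, for $i\le m$ and $j\le H$, such that every $u\in[-\gamma,\gamma]^m$ can be written as*
$$u_i=\frac1H\sum_{j=1}^H\psi_j(z_{ij})\quad(i\le m),\qquad\text{with }\psi_1,\dots,\psi_H\in\Psi.$$

*Proof.* Let $z_i,z_i'$, for $i\le m$, be independent and uniform on $[0,1]^2$. The theorem of Ajtai, Komlós and Tusnády (1984) gives a universal $c_0>0$ such that, for large $m$,
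$$\mathbb E\min_\pi\sum_i|z_i-z'_{\pi(i)}|\ge6c_0\sqrt{m\log m},$$
where $\pi$ ranges over permutations.

For $a\in\mathbb R^m$, define
$$\|a\|_z=\sup_{\psi\in\Psi}\sum_ia_i\psi(z_i),\qquad F(a)=\mathbb E\sup_{\psi\in\Psi}\sum_ia_i\big(\psi(z_i)-\psi(z_i')\big).$$
The first quantity is a seminorm bounded by $\|a\|_1$, and $F(a)\le2\,\mathbb E\|a\|_z$. Every 1-Lipschitz function on the square belongs to $\Psi$ after subtracting a constant. Kantorovich duality therefore gives $F(1,\dots,1)\ge6m\gamma$.

The function $F$ is convex, positively homogeneous and invariant under permutations. It is also invariant under sign changes, as one sees by exchanging $z_i$ and $z_i'$. Averaging $(|a_i|)_i$ over all permutations yields
$$F(a)\ge\frac{\|a\|_1}mF(1,\dots,1),\qquad\text{and so}\qquad\mathbb E\|a\|_z\ge3\gamma\|a\|_1.$$

Now draw independent copies $z^j=(z_{ij})_{i\le m}$ of $z$, and put $M(a)=\frac1H\sum_j\|a\|_{z^j}$. When $\|a\|_1=1$, Hoeffding's inequality gives $\mathbb P(M(a)<2\gamma)\le e^{-2H\gamma^2}$. The unit sphere of $\ell_1^m$ has a $\gamma$-net with at most $(3/\gamma)^m$ points, and
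$$(3/\gamma)^me^{-2H\gamma^2}=(3/\gamma)^me^{-2c_0^2m^2\log m}<1$$
for large $m$. Hence some realization with distinct points has $M\ge2\gamma$ on the net. Since $M$ is 1-Lipschitz for $\|\cdot\|_1$, it follows that $M(a)\ge\gamma\|a\|_1$ for all $a$.

The left side of this inequality is the support function of the compact convex set $\{(\frac1H\sum_j\psi_j(z_{ij}))_{i\le m}:\psi_j\in\Psi\}$. The right side is the support function of $[-\gamma,\gamma]^m$. The first set therefore contains the second. ∎

We now give three constructions.

**Bumps on a box.** Let $d\ge k\ge1$, $\alpha=(2k)^{-1/2}$ and
$$K=[0,\alpha]^k\times[0,(2d)^{-1/2}]^{d-k}\subseteq\mathbb B^d.$$
Put $q=\lceil\Lambda^{1/(k+2)}\rceil$. Divide $[0,\alpha]^k$ into $N=q^k$ equal cubes, and let $E_1,\dots,E_N$ be the corresponding parts of $K$.

Take $b(x)=\prod_{i\le k}\sin(2\pi qx_i/\alpha)$. It satisfies the conditions of Lemma 4 with $v=(2/\pi)^k$. It vanishes on the boundaries of the cubes and is $C_2q$-Lipschitz, where $C_2=2\pi\sqrt k/\alpha\ge2$. Let $a=\min\{1/2,B/(C_2q)\}$. Since $\Lambda\le q^{k+2}$, we have $a^2\le N/(4n)$.

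Each $g_s$ depends only on the first $k$ coordinates. Extended by zero to $\mathbb R^k$, it is $B$-Lipschitz and bounded by $B$. Taking every potential equal to $g_s/J$ shows that $g_s\in\mathcal G$. Lemma 4 gives
$$\mathfrak M\gtrsim\min\{1,B^2/q^2\}.$$
This proves the lower bound when $\Lambda\le1$, and also when $k\ge3$. For $k=2$ and $\Lambda\ge1$ it gives

$$\mathfrak M\gtrsim\min\{1,B/\sqrt n\}.\tag{11}$$

**The case $k=1$, $\Lambda\ge1$.** Let $a=1/(2\sqrt n)$, $d=\lfloor2\sqrt\Lambda\rfloor$ and $K=[-d^{-1/2},d^{-1/2}]^d$. For $s\in\{\pm1\}^d$, set
$$g_s(x)=a\sqrt d\,\langle s,x\rangle=ad\,\langle s/\sqrt d,x\rangle.$$
Since $ad\le B$, we have $g_s\in\mathcal G$.

Give $s$ the uniform prior, and let $\bar\nu$ be the posterior mean of $\nu_{g_s}$. The posterior expected loss of any $\hat\nu$ exceeds that of $\bar\nu$ by $D_{\rm KL}(\bar\nu\|\hat\nu)$, so $\bar\nu$ minimizes the average risk.

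The prior and each $\nu_{g_s}$ are product measures. Hence $\bar\nu$ is a product measure whose $i$-th factor depends only on the $i$-th coordinates of the samples, and its average risk is a sum of $d$ one-dimensional average risks. Lemma 4 applies to each of them with $N=1$, $b(t)=\sqrt d\,t$ and $v=1/2$. Thus
$$\mathfrak M\ge da^2/128\gtrsim B/\sqrt n.$$

**The case $k=2$, $\Lambda\ge1$.** Let $m=\lfloor\min\{J,\sqrt\Lambda\}^{1/4}\rfloor$. If $m<m_0$, then $\min\{J,\Lambda\}$ is bounded by a universal constant and (11) suffices. Assume that $m\ge m_0$, so that $\log m\asymp\log(1+\min\{J,\Lambda\})$.

Take $H$, $\gamma$ and $z_{ij}$ from Lemma 5, and set
$$q=2\Big\lceil\big(\sqrt{\Lambda\log m}/m\big)^{1/2}\Big\rceil,\qquad h=\frac1{4\sqrt2\,q}.$$
Since $m^4\le\min\{J,\sqrt\Lambda\}$, we have $H\le J$, $H\le q^2$ and $mq^2\asymp\sqrt{\Lambda\log m}$.

Let $d=2H+2$, and write $x\in\mathbb R^d$ as $(x^{(0)},\dots,x^{(H)})$ with blocks in $\mathbb R^2$. For $y\in\{0,\dots,q-1\}^2$, $i\le m$ and $1\le j\le H$, define
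$$x_{y,i}=\frac1{4q}(2y,z_{i1},\dots,z_{iH}),\qquad U_jx=\frac{x^{(0)}+x^{(j)}}{\sqrt2}.$$
Each $U_j$ has orthonormal rows, and
$$|x_{y,i}|^2\le\frac{8q^2+2H}{16q^2}\le\frac58,\qquad U_jx_{y,i}=h(2y+z_{ij}).$$
For each $j$ the projected points are distinct. Choose $\varrho\in(0,1/5]$ at most a quarter of their smallest separation, for every $j$. Let $K$ be the union of the $mq^2$ closed balls of radius $\varrho$ centered at the points $x_{y,i}$. These balls are disjoint and lie in $\mathbb B^d$.

We claim that $\mathcal G$ contains every function that is constant on each ball and bounded in modulus by $a_0=Bh\gamma/8$. Let values $u_{y,i}\in[-\gamma,\gamma]$ be given. For each $y$, Lemma 5 provides $\psi_{y,j}\in\Psi$ with $\frac1H\sum_j\psi_{y,j}(z_{ij})=u_{y,i}$. Define
$$\chi_j(U_jx_{y,i})=h\,\psi_{y,j}(z_{ij}).$$
This function is 1-Lipschitz on points with the same $y$. Points with different $y$ are at distance at least $h$, and their values differ by at most $2h$. So $\chi_j$ is 2-Lipschitz on the projected points.

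Extend $\chi_j$ to be constant on the disc of radius $\varrho$ around each of these points. The distance between two discs is at least half the distance between their centers, so the extension is 4-Lipschitz. By McShane's extension theorem and truncation, it extends further to a 4-Lipschitz function from $\mathbb R^2$ to $[-1,1]$.

Use each pair $(\eta\chi_j/4,U_j)$ exactly $\lfloor J/H\rfloor$ times, and set the remaining potentials to zero. The resulting energy belongs to $\mathcal G$. On the ball around $x_{y,i}$ it equals $\frac\eta4\lfloor J/H\rfloor Hh\,u_{y,i}$. Since $\lfloor J/H\rfloor H\ge J/2$, the coefficient of $u_{y,i}$ is at least $Bh/8$, which proves the claim.

Finally, $q$ is even, so we can group the balls into $N=mq^2/2$ pairs. Let $b$ equal $1$ on one ball of each pair and $-1$ on the other. We have
$$a_0^2\asymp\frac{B^2\log m}{mq^2}\asymp B\sqrt{\frac{\log m}n}\asymp\frac Nn.$$
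Lemma 4 with $v=1$ and $a=\min\{a_0,\frac12,\frac12\sqrt{N/n}\}$ gives
$$\mathfrak M\gtrsim\min\Big\{1,\ B\sqrt{\frac{\log m}n}\Big\}\asymp\min\{1,r_2\}.$$
This completes the proof of Theorem 2. ∎
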